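# Limits of Unmatched Uncertainty Attenuation for Slowly Varying Minimum-Phase SISO LPV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A feedforward term can make the effect of an unmatched uncertainty on the output of a minimum-phase time-invariant system arbitrarily small. We ask what remains of this property under slow scheduling. We consider smooth single-input single-output linear parameter-varying (LPV) systems whose frozen plants are stable, minimum phase and of a common relative degree $r$. Let $\gamma^*(\nu)$ be the infimal peak-to-peak gain left by a feedforward LPV mapping under a small rate bound $\nu$. If $r\le2$, then $\gamma^*(\nu)=0$. If $r\ge3$, then $\gamma^*(\nu)=O(\nu^{1/(r-2)})$. We identify exactly the plants that attain this order, and compute the leading constant for $r=3$. For plants whose zero subspace is independent of the parameters, including all plants without zeros, an explicit integer $d$ gives a complete classification: $\gamma^*(\nu)$ vanishes if $d=0$ and has order $\nu^{1/d}$ otherwise. The lower bounds hold for all causal controllers that keep the state uniformly bounded, including nonlinear and adaptive ones. An example shows that $d$ alone does not decide the answer when the zero subspace moves.

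## I. Introduction

Gain scheduling rests on the expectation that what can be done at every operating point can still be done while that point moves slowly. We test this expectation on *unmatched uncertainties* (UUs), which act outside the control channel. Zhao, Snyder, Hovakimyan and Cao [1] attenuate UUs in LPV systems by combining an $\mathcal L_1$ adaptive law with a feedforward mapping $\bar{\mathcal H}(\theta)$. Lacking an LPV counterpart of plant inversion, they design this mapping by minimizing a bound on the peak-to-peak gain (PPG). The residual PPG is the one contribution to their output bound that survives arbitrarily fast estimation and filtering. *How small can it be made when every frozen plant is minimum phase?*

*Almost disturbance decoupling* answers this question for time-invariant systems [2], [3]. High-gain designs extend to nonlinear and time-varying systems under sufficient structural conditions [4], [5]. The closest necessity result known to us is that of Wei [6]. It concerns quadratic stabilization under independent uncertainties of arbitrary size, whereas our parameters are measured and slow, and no Lyapunov function is prescribed.

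*Decoupling and inversion of time-varying systems* have been approached through invariant subspaces [7], linear matrix inequalities [8], and normal forms along a given smooth trajectory [9]. *Frozen-time analysis* [10], [11] bounds the degradation of a design under slow variation. Such bounds grow with the controller gain, which is unbounded in our problem. It is also known that small perturbations can lower the relative degree and create fast zeros [12], and this mechanism underlies Theorem 3. To our knowledge, none of this work determines the optimal residual as a function of the rate bound.

*Statement of Contributions.* We treat single-input single-output (SISO) plants under Assumptions 1 and 2, with small rate bounds.

1. We find the order of the optimal residual for every plant with a fixed zero subspace (Theorems 1 and 2). For plants without zeros, a strict-feedback form turns out to be necessary as well as sufficient for the residual to vanish (Corollary 1).
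2. For general plants with $r\ge3$, we prove that the worst order is $\nu^{1/(r-2)}$, characterize when it occurs, and obtain the exact constant for $r=3$ (Theorems 3 and 4).
3. We give two plants with identical frozen transfer functions, both with stable zero dynamics along every slow smooth trajectory. One has zero residual, and the other has a residual of order $\nu^2$ (Theorem 5).

Sections II and III set up the problem and the basic lemmas. Section IV constructs the mapping, Section V proves the lower bounds, and Section VI gives examples.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is a coordinate vector, $J$ is an upper shift matrix, and $\partial_a=\partial/\partial\theta_a$. We write $f\asymp g$ if $f/g$ lies between two positive constants for small $\nu$. Constants, and the meaning of "small", may depend on the plant.

## II. Problem Statement

Consider the SISO case of the nominal dynamics in [1], with the baseline feedback included in $A$:

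$$\dot x=A(\theta)x+B(\theta)u+B_u(\theta)w,\qquad y=C(\theta)x,\qquad x(0)=0. \tag{1}$$

Here $x\in\mathbb R^n$ with $n\ge2$, and $w\in\mathbb R^{n-1}$ is the UU. The matrices are smooth on a compact box $\Theta$ with nonempty interior, and $[B,B_u]$ is invertible. Put $C_j=CA^{j-1}$ and $B_j=A^{j-1}B$.

**Assumption 1** (Bounded rate). The admissible trajectories are the Lipschitz functions $\theta:[0,\infty)\to\Theta$ with $|\dot\theta_a|\le\nu$ almost everywhere for each $a$, where $\nu>0$.

**Assumption 2** (Frozen plants). There is an integer $r$ such that, for every $\theta\in\Theta$:

- $A$ is Hurwitz;
- $C_jB=0$ for $j<r$, and $\beta\triangleq C_rB\ne0$;
- all invariant zeros of $(A,B,C)$ have negative real parts.

*Stable* will mean exponentially stable, uniformly over admissible trajectories. For small $\nu$, the plant (1) is stable [13]. The PPG $\|\cdot\|_{\mathcal L_1}$ is the induced $\mathcal L_\infty$ gain from zero initial state, maximized over admissible trajectories.

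Let $\mathcal H_m$ and $\mathcal H_{um}$ be the mappings from $u$ and $w$ to $y$. Our object is

$$\gamma^*(\nu)\triangleq\inf_{\bar{\mathcal H}}\ \|\mathcal H_{um}-\mathcal H_m\bar{\mathcal H}\|_{\mathcal L_1}, \tag{2}$$

where $\bar{\mathcal H}$ ranges over stable LPV mappings of any order with coefficients continuous in $\theta$.

*Remark 1.* The residual in [1] is $\mathcal G_{um}=\mathcal H_{um}-\mathcal H_m\mathcal C\bar{\mathcal H}$, where $\mathcal C(s)=K/(s+K)$ for unit input gain. The product $\mathcal C\bar{\mathcal H}$ competes in (2), and integration by parts gives $\|\mathcal H_m(1-\mathcal C)\|_{\mathcal L_1}=O(1/K)$. Thus $\gamma^*$ is also the infimum of $\|\mathcal G_{um}\|_{\mathcal L_1}$ over $\bar{\mathcal H}$ and $K$. By mollification, it is unchanged if only smooth trajectories are admitted.

**Definition 1.** The *rate defect* of (1) is

$$d\triangleq\max\Big(\{0\}\cup\{r-i-j:\ i,j\ge1,\ (\partial_aC_j)B_i\not\equiv0\text{ for some }a\}\Big). \tag{3}$$

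The *zero subspace* is $\mathcal Z(\theta)=\bigcap_{j\le r}\ker C_j(\theta)$. It is *fixed* if it does not depend on $\theta$.

For $r\ge3$ we have $d\le r-2$, with equality exactly when some $(\partial_aC)B\not\equiv0$. A plant without invariant zeros has $r=n$ and $\mathcal Z=\{0\}$. The zeros themselves may move while $\mathcal Z$ is fixed.

**Definition 2.** Fix $w$. A *causal controller* assigns a locally integrable input $u$ to each admissible trajectory so that $u|_{[0,t]}$ depends only on $\theta|_{[0,t]}$. It is *bounded* if the resulting states are bounded uniformly in time and trajectory.

Such a controller may be nonlinear and may use $x$, $w$ and $\dot\theta$. For small $\nu$ and bounded $w$, every mapping in (2) gives a bounded causal controller $u=-\bar{\mathcal H}w$.

## III. Preliminaries and Basic Lemmas

We first record how parameter motion enters the usual frozen normal form.

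**Lemma 1.** There are smooth coordinates $(z,\eta)=T(\theta)x$, with $z_j=C_jx$ for $j\le r$, in which

$$\begin{aligned}\dot z_j&=z_{j+1}+\sum_{l=1}^rN_{jl}z_l+N_{j\eta}\eta+g_j,\qquad 1\le j\le r,\\ \dot\eta&=(Q+N_{\eta\eta})\eta+qz_1+N_{\eta z}z+g_\eta.\end{aligned}\tag{4}$$

Here $z_{r+1}\triangleq C_{r+1}x+\beta u$, $g=TB_uw$, $N=\sum_a\dot\theta_aN^a(\theta)$, and $Q(\theta)$ is Hurwitz. Moreover:

(a) $N^a_{jl}\equiv0$ for $l>j+d+1$. If $d\ge1$, then some $N^a_{j,j+d+1}\not\equiv0$.

(b) $N^a_{1r}=(\partial_aC)B/\beta$.

(c) If $\mathcal Z$ is fixed, then $N_{j\eta}=0$ for all $j$.

*Proof.* We have $C_jB_i=0$ for $i+j\le r$ and $C_jB_i=\beta$ for $i+j=r+1$. Hence $B_1,\dots,B_r$ are independent. Since $\Theta$ is contractible, their annihilator has a smooth basis, which we take as the rows of $W$. The matrix $T$ obtained by stacking $C_1,\dots,C_r,W$ is invertible.

The rows of $WA$ annihilate $B_1,\dots,B_{r-1}$, so $WA=QW+qC$ for smooth $Q$ and $q$. This gives (4) with $N^a=(\partial_aT)T^{-1}$. The eigenvalues of $Q$ are the invariant zeros.

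For $i\le r$,
$$(\partial_aC_j)B_i=\beta N^a_{j,r+1-i}+\sum_{l>r+1-i}N^a_{jl}\,C_lB_i .$$
This triangular relation gives (a) and (b). The last $n-r$ columns of $T^{-1}$ span $\mathcal Z$. Differentiating $C_j(\theta)x=0$ for a constant $x\in\mathcal Z$ therefore gives (c). ∎

For small $\nu$, the $\eta$-equation is stable with constants independent of $\nu$. Indeed, the solution of $Q^\top P+PQ=-\mathbb I$ gives a Lyapunov function, because $\dot P$ and $N_{\eta\eta}$ are $O(\nu)$.

We write small-gain estimates for truncated $\mathcal L_\infty$ norms and zero initial states. They also hold with a small exponential weight and initial-state terms, so a sufficiently small loop gain proves stability as well.

**Lemma 2.** Each of the following conditions implies $\gamma^*(\nu)\le\gamma$.

(a) Some feedback $u=F(\theta)x$ with continuous $F$ makes (1) stable with PPG at most $\gamma$.

(b) We have $r\ge2$ and, for some smooth $\phi$, the equations for $X=(z_1,\dots,z_{r-1},\eta)$ with $z_r=\phi(\theta)X$ are stable with PPG at most $\gamma$ from $w$ to $y$.

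*Proof.* In case (a), let $\bar{\mathcal H}$ have the realization $(A+BF,B_u,-F,0)$. Under $u=-\bar{\mathcal H}w$, the plant state equals the state of $\bar{\mathcal H}$.

In case (b), put $\zeta=z_r-\phi X$ and $u=-\kappa\zeta/\beta$. Then $\dot\zeta=-\kappa\zeta+O(|\zeta|+\|X\|+\|w\|)$, so the gain from $(X,w)$ to $\zeta$ is $O(1/\kappa)$. Since $\zeta$ enters the $X$-equation with a bounded coefficient, (a) applies with $\gamma+O(1/\kappa)$. Let $\kappa\to\infty$. ∎

For a *constant* $w$, the vector $g$ is a smooth function of $\theta$. Put $\tilde z_1=y$ and $\tilde z_j=z_j+g_{j-1}$ for $2\le j\le r$. Then

$$\dot{\tilde z}_j=\tilde z_{j+1}+\sum_lN_{jl}\tilde z_l+N_{j\eta}\eta+O(\|\dot\theta\|),\qquad j<r, \tag{5}$$

and $\tilde z_2(0)=g_1(\theta(0))$. If $r\ge2$, then $CB=0$ and $C\ne0$, so $G(\theta)\triangleq\|CB_u\|>0$. At any chosen point, some unit vector $w$ gives $g_1=G$.

## IV. Design of the Feedforward Mapping

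We use the standard high-gain scaling (see, e.g., [4]) and determine how much gain the rate bound permits.

**Theorem 1.** Under Assumptions 1 and 2, the following hold for small $\nu$.

(i) If $r\le2$, or if $\mathcal Z$ is fixed and $d=0$, then $\gamma^*(\nu)=0$.

(ii) If $\mathcal Z$ is fixed and $d\ge1$, then $\gamma^*(\nu)=O(\nu^{1/d})$.

(iii) If $r\ge3$, then $\gamma^*(\nu)=O(\nu^{1/\bar d})$, where $\bar d=\max\{d,(r-2)/2\}$.

*Proof.* For $k\ge1$, choose
$$\beta u=-C_{r+1}x-\sum_{j=1}^r\binom r{j-1}k^{r-j+1}z_j,$$
and put $Z_j=k^{2-j}z_j$. Then

$$k^{-1}\dot Z_j=Z_{j+1}+\sum_lk^{l-j-1}N_{jl}Z_l+k^{1-j}(N_{j\eta}\eta+g_j), \tag{6}$$

with $Z_{r+1}=-\sum_{j\le r}\binom r{j-1}Z_j$. The unperturbed matrix in (6) has characteristic polynomial $(s+1)^r$. By Lemma 1(a), the truncated $\mathcal L_\infty$ norms satisfy

$$\begin{aligned}\|Z\|&\le M\big(\nu k^d\|Z\|+\nu\|\eta\|+\|w\|\big),\\ \|\eta\|&\le M\big((1+\nu k^{r-2})\|Z\|+\|w\|\big),\end{aligned}$$

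with $M$ independent of $k$ and $\nu$.

Suppose that $\nu$, $\nu k^d$ and $\nu^2k^{r-2}$ are at most a small constant $c_0<1$. Then the loop is stable and $\|Z\|=O(\|w\|)$. As $y=Z_1/k$, Lemma 2(a) gives $\gamma^*=O(1/k)$. If $\mathcal Z$ is fixed, the term $\nu\|\eta\|$ is absent and the third condition is unnecessary.

For (i), let $k\to\infty$. For (ii) and (iii), take $k=(c_0/\nu)^{1/d}$ and $k=(c_0/\nu)^{1/\bar d}$, respectively. ∎

*Remark 2.* These mappings have order $n$ and do not use $\dot\theta$.

## V. Analysis of Achievable Performance

### A. Plants with a fixed zero subspace

Several entries of $N$ can cancel in the mapping from $u$ to $y$, so a positive defect need not produce an unstable zero at any constant rate. We rely instead on causality: the controller must be ready for a change of rate at the peak of each of its own transients.

**Theorem 2.** Under Assumptions 1 and 2, let $\mathcal Z$ be fixed and $d\ge1$. There are $c>0$ and a constant unit vector $w$ such that, for $0<\nu\le1$, every bounded causal controller satisfies
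$$\sup_{\theta(\cdot)}\|y\|_{\mathcal L_\infty}\ge c\,\nu^{1/d}.$$
Consequently, $\gamma^*(\nu)\asymp\nu^{1/d}$.

*Proof.* **Step 1: Reduction to one parameter.** Choose a segment in a coordinate direction $a$ on which some $N^a_{j,j+d+1}$ is nonzero. Shrink it to a closed interval $\mathcal I$, of length at most one, on which each entry of $N^a$ vanishes either everywhere or nowhere. We use only trajectories in $\mathcal I$ and write $v=\dot\theta_a$. Choose $w$ with $g_1>0$ at the midpoint.

For $j<r$, let $d_j\ge0$ be the least integer such that $N^a_{jl}=0$ on $\mathcal I$ for all $l>j+d_j+1$. Then $j+d_j<r$ and $\max_jd_j=d$.

Suppose the claim fails. Then there is a sequence of rate bounds and bounded causal controllers with $|y|\le\varepsilon$, where $\varepsilon>0$ and $\varepsilon/\nu^{1/d}\to0$. All limits below refer to this sequence.

**Step 2: Peak values.** Let $\mathcal R$ be the set of all pairs $(\theta(t),\tilde z(t))$ that occur under a given controller. It is bounded. By causality, any point of $\mathcal R$ can be continued with any admissible motion in $\mathcal I$, and the solution stays in $\mathcal R$.

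Let $\delta(\theta)$ be the distance to the endpoints of $\mathcal I$. Using weights as in interior Schauder estimates [14, Ch. 6], define
$$H_1=\varepsilon,\qquad H_j=\sup_{\mathcal R}\delta(\theta)^{j-1}|\tilde z_j|\quad(2\le j\le r).$$
Starting at the midpoint shows that $H_2$ is bounded below by a positive constant.

When $\theta$ is held still, (5) is a chain of integrators. Landau's inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ on a half-line then gives $H_j^2\le4H_{j-1}H_{j+1}$ for $2\le j<r$. Hence all $H_j$ are positive, and $\lambda_j=H_{j+1}/H_j$ satisfies

$$\lambda_j\le4^r\lambda_l\quad(j\le l),\qquad\lambda_j\ge c'/\varepsilon\to\infty. \tag{7}$$

**Step 3: Selection of one equation.** Put
$$\mu_j=H_{j+d_j}/H_j=\lambda_j\cdots\lambda_{j+d_j-1}.$$
By (7), $\nu\max_j\mu_j\to\infty$. Pass to a subsequence along which each ratio $\mu_j/\max_l\mu_l$ converges, and let $i$ be the last index with a positive limit. Then $d_i\ge1$, and

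$$\nu\mu_i\to\infty,\qquad \mu_j=o(\mu_i)\ \text{ and }\ d_j<d_i\quad\text{for }j>i. \tag{8}$$

For the last assertion, if $d_j\ge d_i$, comparing factors through (7) would bound $\mu_j/\mu_i$ away from zero.

Put $m=i+d_i$. Choose a point $(\theta_*,\tilde z^*)\in\mathcal R$ with $\delta_*^{m-1}|\tilde z_m^*|\ge H_m/2$, where $\delta_*=\delta(\theta_*)$. Set $h_j=H_j\delta_*^{1-j}$, so that $h_{j+1}/h_j=\lambda_j/\delta_*\to\infty$.

**Step 4: A short ramp.** Fix positive constants $K$ and $L$, to be chosen below. Restart the clock at the chosen point and apply the constant rate
$$v=-\frac{Kh_i}{h_mN^a_{i,m+1}(\theta_*)}\qquad\text{for }\ 0\le\tau\triangleq\frac{h_m}{h_{m-1}}\,t\le L.$$
We have $|v|=O(\delta_*^{d_i}/\mu_i)=o(\nu)$, and the duration is $L\delta_*/\lambda_{m-1}=o(\delta_*)$. The ramp is therefore admissible, and $\delta(\theta)=(1+o(1))\delta_*$ on it.

Define
$$Z_j=\tilde z_j/h_j,\qquad \Delta Z_j=Z_j(\tau)-Z_j(0),\qquad U_j=h_j^{-1}\int_0^t\tilde z_{j+1}\,dt'.$$
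Uniformly on the ramp,

$$|Z_j|\le1+o(1),\qquad U_{m-1}=\int_0^\tau Z_m\,d\tau',\qquad |U_i|\le4^rL+o(1), \tag{9}$$

where the last bound uses $i\le m-1$ and (7).

Integrating (5) gives, for $i\le j<r$,

$$\Delta Z_j=U_j+\sum_{l=i}^{j+d_j}\frac{vh_l}{h_j}\int_0^\tau N^a_{j,l+1}\,dU_l+o(1). \tag{10}$$

The remainder has two parts. The columns of $N$ with index at most $i$ contribute $O(|v|t)$. The forcing in (5) contributes $O(|v|t/h_j)=O(t/h_m)$. Both tend to zero, since $h_m\ge H_2$.

The variation of $N^a$ along the ramp is $o(1)$. Integrating by parts, each integral in (10) equals $N^a_{j,l+1}(\theta_*)U_l+o(1)\sup|U_l|$. For $j>i$, the factors in front satisfy
$$|v|h_l/h_j=O\big(\delta_*^{d_i-d_j}\mu_j/\mu_i\big)=o(1)$$
by (8). Thus (9) and (10) give
$$\max_{j>i}\sup|U_j|\le2+o(1)+o(1)\max_{j>i}\sup|U_j|.$$
These suprema are finite, so all $U_j$ with $j\ge i$ are bounded along the sequence.

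For $j=i$, the factors with $l<m$ are $O(h_l/h_m)=o(1)$, and the term $l=m$ equals $-KU_m+o(1)$. We conclude that

$$\Delta Z_j=U_j+o(1)\quad(i<j<r),\qquad \Delta Z_i=U_i-K\Delta Z_m+o(1). \tag{11}$$

**Step 5: Contradiction.** Relations (9) and (11) are unchanged by a common change of sign, so assume $Z_m(0)\ge1/2$.

If $m=i+1$, take $K=12$ and $L=48$. Eventually,
$$Z_m(\tau)\ge\frac14+\frac1{12}\int_0^\tau Z_m\,d\tau'.$$
It follows that $Z_m\ge1/4$ throughout, and then that $Z_m(48)\ge5/4$. This contradicts (9).

If $m>i+1$, take $L=12$ and $K=4(3+12\cdot4^r)$. The second relation in (11) eventually gives $|\Delta Z_m|\le1/4$, so $Z_m\ge1/4$. The first relation, with $j=m-1$, gives $\Delta Z_{m-1}(12)\ge3-o(1)$. This also contradicts (9).

The matching upper bound is Theorem 1(ii). ∎

Say that (1) has a *strict-feedback form* if there are smooth coordinates $\xi=S(\theta)x$, with $\xi_1=y$, such that for every $\dot\theta$ and every $j<n$, the derivative $\dot\xi_j$ involves neither $u$ nor $\xi_{j+2},\dots,\xi_n$.

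**Corollary 1.** Under Assumptions 1 and 2, let $r=n$ and let $\nu$ be small. Then $\gamma^*(\nu)=0$ if and only if (1) has a strict-feedback form.

*Proof.* By Theorems 1 and 2, $\gamma^*(\nu)=0$ exactly when $d=0$. In that case (4) is a strict-feedback form.

Conversely, let $\mathcal S_j$ be the span of the first $j$ rows of $S$. The strict-feedback form says that right multiplication by $A$ and differentiation both map sections of $\mathcal S_j$ into $\mathcal S_{j+1}$. The first property and independence give $\mathcal S_j=\operatorname{span}(C_1,\dots,C_j)$. The second then gives $(\partial_aC_j)B_i=0$ for $i+j<r$, so $d=0$. ∎

*Remark 3.* The synthesis in [1] can be run without a strict-feedback form. For plants without zeros, Corollary 1 shows that this form is still needed to drive the residual to zero.

### B. Plants with maximal rate defect

When the defect is maximal, neither causality nor a condition on $\mathcal Z$ is needed. Define
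$$b(\theta)\triangleq\sum_a|(\partial_aC)B|\,/\,|\beta|.$$

**Theorem 3.** Under Assumptions 1 and 2, let $r\ge3$ and $b\not\equiv0$. There are $c>0$ and a constant unit vector $w$ with the following property. For each small $\nu$, there is a periodic admissible trajectory along which every input that keeps $x$ bounded gives $\|y\|_{\mathcal L_\infty}\ge c\,\nu^{1/(r-2)}$.

Consequently, for any plant satisfying Assumptions 1 and 2 with $r\ge3$, we have $\gamma^*(\nu)\asymp\nu^{1/(r-2)}$ if and only if $b\not\equiv0$.

*Proof.* Here $d=r-2$. Choose an interior point $\theta^0$ with $b_*=b(\theta^0)>0$, and $w$ with $g_1(\theta^0)=G(\theta^0)$. By Lemma 1(b), some sign vector $\mathbf s$ satisfies $\sum_a\mathbf s_aN^a_{1r}(\theta^0)=b_*$. Fix $\alpha\in(0,1)$, and put
$$k=\nu^{-1/d},\qquad\tau=kt,\qquad\omega=(\alpha b_*)^{-1/d},\qquad L=1/\omega.$$
Starting at $\theta^0$, alternate between $\dot\theta=-\alpha\nu\mathbf s$ for a $\tau$-time $L$ and $\dot\theta=\nu\mathbf s$ for a $\tau$-time $\alpha L$. This trajectory is periodic and stays within $o(1)$ of $\theta^0$ as $\nu\to0$.

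Let $\varepsilon=\|y\|_{\mathcal L_\infty}$, $Z_j=k^{2-j}\tilde z_j$ and $X=(Z_2,\dots,Z_{r-1},\eta)$. Then $|Z_1|\le k\varepsilon$. Scaling as in (6), with primes denoting $d/d\tau$, gives
$$Z_1'=Z_2+\hat bZ_r+E_1,\qquad X'=JX+hZ_r+E.$$
Here $J$ shifts the first $d$ coordinates and is zero on $\eta$. We have $h=e_d+O(1/k)$ and $\hat b=b_0+o(1)$, where $b_0=-\alpha b_*$ on the first leg and $b_0=b_*$ on the second. The terms $E_1,E$ are affine in $(Z_1,X)$, with periodic coefficients of size $O(1/k)$. On each leg, $h'$ and $\hat b'$ are $o(1)$.

The variable $\psi=X-hZ_1/\hat b$ eliminates $Z_r$:

$$\psi'=\big(J-e_de_1^\top/b_0+o(1)\big)\psi+O(k\varepsilon)+o(1). \tag{12}$$

The matrix in (12) is periodic and independent of the input. At each switch, $\psi$ jumps by $O(k\varepsilon)$. Sampling once per period therefore gives
$$\psi_{p+1}=\mathcal M\psi_p+\rho_p,\qquad\rho_p=O(k\varepsilon)+o(1),\qquad\psi_0=G(\theta^0)e_1+o(1).$$

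As $\nu\to0$, the matrix $\mathcal M$ tends to a block-diagonal matrix whose $\eta$-block is the identity. After conjugation by $\operatorname{diag}(1,\omega,\dots,\omega^{d-1})$, its other block is
$$\exp\big(\alpha(J-\alpha e_de_1^\top)\big)\,\exp\big(J+e_de_1^\top\big).$$
The matrix $J+e_de_1^\top$ is a cyclic permutation. Its exponential has the simple eigenvalue $\mathrm e$, with left eigenvector $(1,\dots,1)$.

Fix $\alpha$ small. For small $\nu$, the matrix $\mathcal M$ then has a real eigenvalue $\mu>2$ and a unit left eigenvector $\pi$ whose first entry stays away from zero. Since $\psi_p$ is bounded, $\pi^\top\psi_0=-\sum_{p\ge0}\mu^{-p-1}\pi^\top\rho_p$. Hence

$$|\pi^\top\psi_0|\le\frac{\sup_p|\pi^\top\rho_p|}{\mu-1}, \tag{13}$$

which bounds $k\varepsilon$ below by a positive constant.

The last assertion follows from Theorem 1(iii), since $\bar d=r-2$ if $b\not\equiv0$ and $\bar d<r-2$ otherwise. ∎

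*Remark 4.* In [1], take unit input gain, zero reference, zero initial state, and the uncertainty $f=B_u(\theta(t))w$ with $w$ constant. This $f$ is bounded, state-independent and Lipschitz in time, and the ideal output is zero. Theorems 2 and 3 thus also bound from below the worst-case tracking error of the adaptive loop. This holds for every sampling time, filter and feedforward mapping that keep the state uniformly bounded.

For relative degree three, the constant can be found as well. The proof is in the Appendix.

**Theorem 4.** Under Assumptions 1 and 2, if $r=3$, then
$$\lim_{\nu\to0}\frac{\gamma^*(\nu)}{\nu}=\Gamma\triangleq\max_{\theta\in\Theta}\frac{\|CB_u\|\sum_a|(\partial_aC)B|}{|CA^2B|}.$$

## VI. Applications and Examples

### A. Affine models

The short-period F-16 model in [1], with the angle of attack as output, has $r=1$. In terms of its open-loop entries, its zero is $a_{22}-a_{12}b_2/b_1$. Throughout the envelope, $a_{12}>0$ and $a_{22},b_1,b_2<0$, so this zero is negative. Its optimal residual therefore vanishes for small rates.

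Every exponent in Theorem 2 occurs for an affine model. Given $1\le d\le n-2$, put $S=\mathbb I+\theta e_1e_{d+2}^\top$ and
$$A=S^{-1}(J-\mathbb I)S,\qquad B=S^{-1}e_n,\qquad C=e_1^\top S.$$
These matrices are affine in $\theta$, and every frozen transfer function is $(s+1)^{-n}$. Since $(\partial C_j)B_i=(-1)^{j-1}e_{d+2}^\top(J-\mathbb I)^{i-1}e_n$, the defect is $d$. The frozen transfer functions thus do not determine the exponent.

### B. A moving zero subspace

Let $\Theta=[-1,1]$, $\sigma=\pm1$, and $T=\exp\big(\theta(e_1e_4^\top+\sigma e_4e_3^\top)\big)$. Let $A_0$ be block diagonal, with the companion matrix of $(s+1)^3$ and the scalar $-1$ as its blocks. Define
$$A=T^{-1}A_0T,\quad B=T^{-1}e_3,\quad B_u=T^{-1}[e_1,e_2,e_4],\quad C=e_1^\top T.$$
With $v=\dot\theta$, the normal form is

$$\begin{aligned}\dot z_1&=z_2+v\eta+w_1,&\dot z_3&=-z_1-3z_2-3z_3+u,\\ \dot z_2&=z_3+w_2,&\dot\eta&=-\eta+\sigma vz_3+w_3.\end{aligned}\tag{14}$$

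For both signs, $r=3$ and $d=0$, and the frozen transfer functions coincide. Along any smooth trajectory with $\nu\le1/2$, the time-varying relative degree [9] is also three, with leading coefficient $1+\sigma v^2$. On the zero dynamics,
$$\frac{d}{dt}\big[(1+\sigma v^2)\eta^2\big]=-2\eta^2,$$
so $\eta$ decays exponentially for both signs.

**Theorem 5.** For (14) and small $\nu$, we have $\gamma^*(\nu)=0$ if $\sigma=1$, and $\gamma^*(\nu)\asymp\nu^2$ if $\sigma=-1$.

*Proof.* Assume $\nu\le1/2$.

**Case $\sigma=1$.** For $k\ge8$, put $p=kz_1+z_2$ and impose $z_3=-kp-z_2$. Then $V=p^2+z_2^2+\eta^2$ satisfies
$$\tfrac12\dot V=-kp^2-pz_2-z_2^2-\eta^2-vz_2\eta+kpw_1+(p+z_2)w_2+\eta w_3.$$
Young's inequality gives $\dot V\le-V/2+(k+4)\|w\|^2$. Since $y=(p-z_2)/k$, Lemma 2(b) yields $\gamma^*\le2\sqrt{k+4}/k$. Let $k\to\infty$.

**Case $\sigma=-1$.** The upper bound is Theorem 1(iii). Suppose that some mapping achieves PPG at most $\varepsilon=\nu^2/48$. Put $t_0=\nu^2/3$ and $\kappa=(1-\nu^2)^{-1}$.

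We build $(\theta,w)$ in stages, with $w_2=w_3=0$. If $(v,w_1)$ is held constant for a time $t_0$, the mean value theorem gives an instant at which $|\dot y|\le2\varepsilon/t_0=1/8$. We end the stage at that instant. By causality, this does not change the response up to then.

Suppose that $\eta=\eta_0\ge0$ and $|z_2|\le1/8$, as holds initially. Run a stage with $|v|=\nu$ and $w_1=\operatorname{sgn}v$, choosing the sign to keep $\theta$ in $\Theta$. The variable $\xi=\eta+vz_2+\nu$ satisfies
$$\eta=\kappa(\xi-v\dot y),\qquad\dot\xi=-\kappa\xi+\kappa v\dot y,\qquad\xi(0)\ge\eta_0+7\nu/8.$$
Integration by parts bounds the forced part of $\xi$ by $2\kappa\nu\varepsilon$. At the end of the stage, therefore,
$$\eta\ge\kappa\big[\mathrm e^{-\kappa t_0}(\eta_0+7\nu/8)-2\kappa\nu\varepsilon-\nu/8\big]\ge\kappa\mathrm e^{-\kappa t_0}\eta_0+\nu/2.$$

Next run a stage with $v=w_1=0$, during which $\dot\eta=-\eta$. It ends with $|z_2|\le1/8$ and
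$$\eta\ge\kappa\mathrm e^{-(\kappa+1)t_0}\eta_0+\nu/4\ge\eta_0+\nu/4,$$
because $\mathrm e^{\nu^2}\le\kappa\le4/3$. Repeating the two stages makes $\eta$ arbitrarily large while $\|w\|\le1$. This contradicts the stability of the plant and the mapping, so $\gamma^*(\nu)\ge\nu^2/48$. ∎

## VII. Conclusion

For SISO plants satisfying Assumptions 1 and 2, slow scheduling preserves arbitrarily good attenuation of UUs when $r\le2$, but can destroy it from $r=3$ on. The rate defect determines the order of the residual when the zero subspace is fixed or the defect is maximal. In those cases, a feedforward mapping of order $n$ that does not use $\dot\theta$ achieves the same order as the best bounded causal controller.

For a moving zero subspace with $d<r-2$, we have only a general upper bound, and Theorem 5 shows that the answer can depend on the signs of the couplings. That case and the multivariable problem remain open.

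## Appendix: Proof of Theorem 4

**Lower bound.** We may assume $\Gamma>0$. Repeat the proof of Theorem 3 with $d=1$, now allowing any $\alpha\in(0,1)$ and any $L>0$. In the limit $\nu\to0$, the first component of (12) reads
$$\psi'=-\psi/b_0-Z_1/b_0^2.$$
Hence $\pi\to e_1$ and $\mu\to\mu_0=\exp\big((\alpha^{-1}-\alpha)L/b_*\big)>1$.

In this limit equation, the forcing on the first leg contributes at most $\omega\mu_0k\varepsilon$ at the end of the period. The second leg and the two jumps contribute at most $M_\alpha k\varepsilon$, with $M_\alpha$ independent of $L$. Since $k=1/\nu$, inequality (13) gives
$$G(\theta^0)\le\frac{\omega\mu_0+M_\alpha}{\mu_0-1}\,\liminf_{\nu\to0}\frac{\gamma^*(\nu)}\nu .$$
Let $L\to\infty$ and then $\alpha\to1$. The limit inferior is at least $G(\theta^0)b(\theta^0)$. By continuity, the supremum of this product over interior points is $\Gamma$.

**Upper bound.** Fix $\Gamma_1>\Gamma$ and put $\Lambda=\Gamma_1/G(\theta)$. Introduce
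$$Y=\frac{y}{\nu\Gamma_1},\qquad P=-\frac{z_2}{G},\qquad R=\frac{\nu\Lambda z_3}{G},\qquad d\tau=\frac{dt}{\nu\Lambda}.$$
Up to terms $O(\nu)(|Y|+|P|+|R|+\|\eta\|+\|w\|)$, equation (4) gives
$$Y'=-P+\chi R+\hat g,\qquad P'=-R,$$
where $\chi=N_{13}/(\nu\Lambda)$ satisfies $|\chi|\le\Gamma/\Gamma_1$, and $|\hat g|\le\|w\|$.

Let $\kappa=2/(1-\Gamma/\Gamma_1)$, impose $R=\kappa^2(P-Y)$, and put $\xi=P+\kappa(Y-P)$. The unperturbed equations become
$$P'=\kappa(\xi-P),\qquad\xi'=\ell(P-\xi)+\kappa(\hat g-\xi),$$
where $\ell=\kappa\big(\kappa(1+\chi)-2\big)$ is bounded and nonnegative.

For $|\hat g|\le1$, the square $|P|,|\xi|\le1$ is invariant. As $Y$ is a convex combination of $P$ and $\xi$, the PPG from $w$ to $Y$ is at most one.

The system matrix has nonnegative off-diagonal entries. For small $\epsilon>0$, it maps $(1,1-\epsilon)^\top$ to a uniformly negative vector. A weighted maximum norm therefore decays exponentially, so the system is stable.

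Finally, $N_{\eta z}z=O(|Y|+|P|)$, so the gain from $(Y,P,w)$ to $\eta$ is bounded independently of $\nu$. By small gain, the omitted terms preserve stability and raise the PPG to at most $1+O(\nu)$. Lemma 2(b) gives $\gamma^*(\nu)\le\nu\Gamma_1(1+O(\nu))$. Let $\nu\to0$ and then $\Gamma_1\downarrow\Gamma$. ∎
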